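\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathbb N}
\newcommand{\Trunc}{\operatorname{Trunc}}
\newcommand{\one}{\mathbf 1}
\title{Mass Production from Polynomial Packings:\\
Strassen's Direct Sum Conjecture Fails by a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that, over any field $\F$, every bilinear map
$\F^n\times\F^n\to\F^n$ can be evaluated on $m\ge n^8$ independent
inputs with $O(n^{15/8})$ multiplications per input. For almost every
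such map, a bilinear algorithm for one input needs more than $n^2/3-1$
multiplications. Strassen's direct sum conjecture therefore fails by a
factor $\Omega(n^{1/8})$, and it does so for copies of a typical tensor.
The same gap holds for border rank over algebraically closed fields and
for the Waring rank of complex cubics. For a larger, still polynomial,
number of inputs, the bound $O(n^{15/8})$ counts all arithmetic
operations.

The proof is a polynomial packing in the sense of Pass~\cite{pass}. We
store the coefficients of the map in a multivariate polynomial shared
by all instances, and retrieve them by integration by parts. The same
packing evaluates any bilinear map $\F^N\times\F^n\to\F^n$ with
$O(N^{1/2+\gamma}n)$ multiplications per input, once $n$ and $m$ exceed
a power of $N$ that depends on $\gamma>0$.
\end{abstract}

\section{Introduction}

The rank $R(T)$ of a bilinear map $T$ is the least number of
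multiplications in a bilinear algorithm for $T$. Write $T^{\oplus m}$
for the task of evaluating $T$ on $m$ unrelated inputs.
Strassen~\cite{strassen73} conjectured in 1973 that rank is additive
under direct sums, so that in particular $R(T^{\oplus m})=mR(T)$.
Additivity holds in several small formats~\cite{jt86,bpr20}.
Sch\"onhage~\cite{schonhage81} refuted its analogue for border rank,
saving a factor close to two on a pair of matrix products of different
shapes. Shitov~\cite{shitov19} refuted the conjecture itself, by
proving strict inequality for a specially constructed pair of tensors.

These examples leave open the question behind the conjecture: how much
can be saved by solving many instances together, and for which maps?
Computing many products at once is the source of fast matrix
multiplication. Pass~\cite{pass} makes this explicit in his
constructive proof of OpenAI's bound $\omega\le9/4$~\cite{openai},
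which is organized around \emph{polynomial packings}: linear reductions
from many polynomial products to fewer. Matrix products and polynomial
products, however, are highly structured. A typical map
$\F^n\times\F^n\to\F^n$ has $n^3$ unrelated coefficients, and its rank
is of order $n^2$.

We show that packings give a polynomial saving for typical maps too.
Throughout, $\F$ is an arbitrary field, and constants in $O(\cdot)$ may
depend on $\F$ but never on $T$.

\begin{theorem}\label{thm:main}
For every bilinear map $T\colon\F^n\times\F^n\to\F^n$ and every
$m\ge n^8$,
\[
 R(T^{\oplus m})=O(m\,n^{15/8}).
\]
Moreover, there is a constant $C$ such that, for $m\ge n^C$, the map
$T^{\oplus m}$ has an arithmetic circuit of total size
$O(m\,n^{15/8})$, with constants from $\F$ that depend on $T$.
\end{theorem}

We say that \emph{almost every} map has a property if the exceptions
lie in a proper Zariski-closed set (for infinite $\F$), or form at most
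a fraction $|\F|^{-3n}$ of all maps (for finite $\F$).

\begin{corollary}\label{cor:direct-sum}
Let $m\ge n^8$.
\begin{enumerate}
\item Almost every bilinear $T\colon\F^n\times\F^n\to\F^n$ satisfies
$R(T^{\oplus m})=O(n^{-1/8})\cdot mR(T)$. If $\F$ is algebraically
closed, the same holds for border rank.
\item For a general complex cubic form $f$ in $n$ variables, the sum of
$m$ copies of $f$ in disjoint variables has Waring rank at most
$O(n^{-1/8})\cdot m$ times the Waring rank of $f$.
\item Over every field there is a nonzero bilinear map $S$ with
$R(S\oplus S)\le1.98\,R(S)$.
\end{enumerate}
\end{corollary}

The second item concerns the symmetric form of Strassen's conjecture,
studied for example in~\cite{ccc15}. When one input is short, we obtain
a larger saving relative to its length. For $N\le n$, a typical map
$\F^N\times\F^n\to\F^n$ has rank of order $Nn$, and amortization
replaces $N$ by about its square root.

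\begin{theorem}\label{thm:short}
For every $\gamma>0$ there is a constant $C$ such that, whenever
$n\ge N^C$ and $m\ge N^C$, every bilinear map
$T\colon\F^N\times\F^n\to\F^n$ satisfies
$R(T^{\oplus m})=O_\gamma(m\,N^{1/2+\gamma}n)$.
\end{theorem}

We know of no published bound $O(n^{2-\delta})$, with $\delta>0$, on
the amortized rank of arbitrary maps. The closest result concerns
Kronecker powers: Strassen~\cite{strassen88} showed that the
\emph{asymptotic} rank of every $n\times n\times n$ tensor is at most
$n^{2\omega/3}$, and Alman and Li~\cite{al26} refined this. That
argument assigns different Kronecker factors to the two inputs and the
output. A direct sum has only one factor $T$ to assign, so the argument
does not apply. Mass production is classical for Boolean
circuits~\cite{uhlig74}, where it rests on the finiteness of the input
domain.

Our algorithms are far from practical. The maps in
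Corollary~\ref{cor:direct-sum} are also not explicit, since the lower
bound for one instance comes from counting parameters.

\subsection{Our techniques}

Write $T(x,y)=\sum_i x_iT_iy$, where the $T_i$ are fixed $n\times n$
matrices. Linear operations are free in a bilinear algorithm, so we may
apply $T_i$ either before or after multiplying by $x_i$. Each order
takes $n^2$ multiplications. We will split a batch of evaluations into
summands, each of which is cheaper in one of the two orders.

\paragraph{The map as a common left input.}
In the same-left packings of~\cite{pass}, many products share one
operand. To handle several such operands, Pass stores them in one
auxiliary polynomial $A(\xi)$ and reads them out by linear operations
on the other input and on the output~\cite[Lemma~3.4]{pass}. Our
instances share no input, but they do share $T$, and we treat $T$ in
this way.

Use $K$ variables $\xi=(\xi_1,\ldots,\xi_K)$, and let $N_i$ be the
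number of monomials of degree $i$. Label the coordinates of $x$ by
pairs $(\alpha,\nu)$, where $\xi^\nu$ has degree $k$ and $\alpha$ takes
$p\approx n/N_k$ values. Put
\[
 A_\alpha(\xi)=\sum_\nu T_{\alpha,\nu}\,\xi^\nu .
\]
Then $T_{\alpha,\nu}$ is the $\nu$-th derivative of $A_\alpha$. We pack
the instances into vectors $X,Y$ of polynomials in the \emph{same}
variables.

\paragraph{Integration by parts.}
For a single derivative, the product rule reads
\[
 A'\,XY=(AXY)'-AX'Y-AXY'.
\]
On the right, the derivative has left $A$. It acts on the output or on
an input, where it is a free linear operation. Moving all $k$
derivatives gives
\[
 T(X,Y)=\sum_{\alpha,\beta,\lambda}
 \partial^\lambda\bigl(H_{\alpha,\beta,\lambda}\,A_\alpha\,
 \partial^\beta Y\bigr),
 \qquad |\beta|+|\lambda|\le k,
\]
where the scalar polynomials $H_{\alpha,\beta,\lambda}$ depend linearly
on $X$.

\paragraph{Two orders of evaluation.}
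Consider the summands with $|\beta|=i$ and $|\lambda|=j$. If we apply
$A_\alpha$ before multiplying by $H$, they form a product of polynomial
matrices with dimensions $N_j,\,pN_i,\,n$. If we apply it afterwards,
the dimensions are $pN_j,\,N_i,\,n$. Since $i+j\le k$, one of the two
orders puts the large factor $p$ next to at most $N_{k/2}$. When $N_k$
is a small power of $n$, rectangular matrix
multiplication~\cite{coppersmith82} makes the remaining short dimension
essentially free. The cost is then about $pN_{k/2}n$ polynomial
products, in place of $pN_kn=n^2$.

The observation that one of two sides receives at most half of the
degree underlies two-server private information
retrieval~\cite{bik05,wy07}. The use of different evaluation orders for
different summands is similar in spirit to recent work on
hypercliques~\cite{hyperclique}, which obtains multilinear circuits
smaller than the flattening bounds for tensor rank.

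\paragraph{The gain and its cost.}
Take $k=K$. Up to polynomial factors, $N_K=4^K$ and
$N_{K/2}=(3\sqrt3/2)^K$. Each variable thus multiplies the number of
polynomial products by about $0.65$.

A polynomial product, however, costs more multiplications than the
number of instances it carries. With instances stored as values on a
grid, the loss is about two per variable, because multiplication
doubles degrees. This erases the gain, and no choice of $k$ helps,
since $N_k/N_{k/2}<2^K$.

We store the instances as \emph{coefficients} instead, at exponents
given by a tri-colored sum-free set, and we truncate the product.
Multiplication modulo $(\xi_1^D,\ldots,\xi_K^D)$ costs about $D^K$
multiplications. By the construction of Kleinberg, Sawin, and
Speyer~\cite{kss18}, it carries about $(0.84D)^K$ instances. The lossper variable is now $1.19$, and
\[
 0.65\cdot1.19<0.78 .
\]
With $K=\Theta(\log n)$ variables the saving is polynomial. To reach
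the exponent $15/8$ we take $K=\frac38\log_2n$, and we use the
rectangular form of the $9/4$ bound~\cite{uznanski,abz}.

\section{Polynomial packing}\label{sec:packing}

This section fixes notation and states the known results that we use.

\paragraph{Polynomials and derivatives.}
Let $\N=\{0,1,\ldots\}$. For $e\in\N^K$, put $|e|=\sum_ie_i$ and
$\xi^e=\prod_i\xi_i^{e_i}$, and let $[\xi^e]P$ denote a coefficient of
$P$. Coefficients may be scalars, vectors, or matrices. The Hasse
derivatives $\partial^\lambda P$ are defined in every characteristic by
$P(\xi+t)=\sum_\lambda(\partial^\lambda P)(\xi)\,t^\lambda$. They
satisfy
\begin{equation}\label{eq:hasse}
 [\xi^e]\,\partial^\lambda P
 =\prod_{i=1}^K\binom{e_i+\lambda_i}{\lambda_i}\cdot[\xi^{e+\lambda}]P .
\end{equation}
We write $N_i=\binom{K+i-1}{i}$ for the number of $e\in\N^K$ with
$|e|=i$, and $\one$ for $(1,\ldots,1)$. Exponent vectors are compared
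coordinatewise.

\paragraph{Rank.}
The rank of a bilinear map $T$ is the least $r$ for which
$T(x,y)=\sum_{i=1}^rf_i(x)g_i(y)w_i$ with linear forms $f_i,g_i$ and
fixed vectors $w_i$. We write $\langle p,q,r\rangle$ for the product of
a $p\times q$ matrix and a $q\times r$ matrix. Its rank is monotone and
symmetric in $p,q,r$, and
$R(\langle pp',qq',rr'\rangle)\le
R(\langle p,q,r\rangle)R(\langle p',q',r'\rangle)$~\cite[Chapter~14]{bcs97}.

\subsection{Packings and truncated products}

We extend the exact packings of~\cite[Definition~2.2]{pass} by allowing
any bilinear target, and linear maps over $\F$ that depend on it.

\begin{definition}[Packing]\label{def:packing}
A \emph{packing} of a bilinear map $T$ using bilinear maps
$S_1,\ldots,S_\ell$, called \emph{sources}, consists of $\F$-linear maps
$E^L_j,E^R_j,D_j$ with
\[
 T(x,y)=\sum_{j=1}^\ell D_j\bigl(S_j(E^L_jx,E^R_jy)\bigr)
 \qquad\text{for all }x,y.
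\]
\end{definition}

A packing gives $R(T)\le\sum_jR(S_j)$. Our sources are the following
special case of the selected products of~\cite{pass}.

\begin{definition}[Truncated product]\label{def:trunc}
Let $\Omega\subseteq\N^K$ be finite and \emph{down-closed}: if
$e\le f$ and $f\in\Omega$, then $e\in\Omega$. The map
$\Trunc_\Omega[p,q,r]$ takes polynomials with exponents in $\Omega$ and
with $p\times q$ and $q\times r$ matrix coefficients. It returns the
coefficients of their product at the exponents in $\Omega$.
\end{definition}

The coefficients of a product in $\Omega$ depend only on the
coefficients of its factors in $\Omega$. We may therefore feed
arbitrary polynomials to $\Trunc_\Omega$ after discarding their other
coefficients.

The effort measure of~\cite{pass} charges about $(2D)^K$ for a product
truncated to a box of side $D$. We need the sharper bound below, which
comes from the deformation method of Schost~\cite{schost05} and the
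interpolation argument of Bini~\cite{bini80}. A proof is in
Appendix~\ref{app:standard}.

\begin{lemma}[Evaluation bound]\label{lem:evaluation}
If $\Omega$ is down-closed and $|e|\le\Delta$ for all $e\in\Omega$,
then
\[
 R(\Trunc_\Omega[p,q,r])\le(2\Delta+2)^3\,|\Omega|\,R(\langle p,q,r\rangle).
\]
\end{lemma}

\subsection{Sum-free families}

\begin{definition}[Sum-free family]\label{def:sumfree}
A \emph{$(D,K)$-sum-free family} of size $m$ is a list of triples
$(a_j,b_j,c_j)_{j=1}^m$ of vectors in $\{0,\ldots,D-1\}^K$ such that,
over the integers,
\[
 a_i+b_j+c_\ell=(D-1)\one\quad\Longleftrightarrow\quad i=j=\ell .
\]
\end{definition}

In such a family the $a_j$ are distinct, and so are the $b_j$ and the
$c_j$. In particular, $m\le D^K$. For $D\ge2$, put
\[
 \theta_D=\min_{0<s<1}\;(1+s+\cdots+s^{D-1})\,s^{-(D-1)/3}.
\]

\begin{theorem}[\cite{kss18,norin19,pebody18}; \cite{bccgnsu17}]\label{thm:sumfree}
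For fixed $D\ge2$, and for $K\to\infty$ through multiples of $3$, there
are $(D,K)$-sum-free families of size at least $\theta_D^{K-o(K)}$.
The ratio $\theta_D/D$ decreases in $D$, with limit $0.8414\ldots$.
\end{theorem}

The first assertion is the construction of Kleinberg, Sawin, and
Speyer before its reduction modulo $D$. It uses a distribution supplied
by Norin and by Pebody; see also~\cite{strassen91,ls19}. The second
assertion is due to Blasiak et al.

\subsection{Rectangular matrix multiplication}

Let $\omega(a,b,c)$ be the infimum of all $\tau$ such that
$R(\langle\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil\rangle)=O(n^\tau)$.
By block recursion, the same infimum results when all arithmetic
operations are counted~\cite{lr83,hp98}.

\begin{theorem}[{\cite{uznanski}; \cite[Theorem~1.2]{abz}}]\label{thm:rect}
Over every field, if $a\ge b\ge c>0$ and $c(a+b)>ab$, then
\[
 \omega(a,b,c)\le\frac{(ab+bc+ca)^2}{4abc}.
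\]
\end{theorem}

We use two instances. The first is
\begin{equation}\label{eq:rect-main}
 \omega(1,\,0.7666,\,0.5166)\le\frac{1.67922556^2}{1.58410224}<1.7801 .
\end{equation}
The second is $\omega(h,1,1)\le h+1+1/(4h)$ for integers $h\ge1$. Thus,
for fixed $h$,
\begin{equation}\label{eq:rect-long}
 \langle Q,Q,Q^h\rangle\text{ has rank and circuit size }O(Q^{h+1+1/h}).
\end{equation}
The next claim extends~\eqref{eq:rect-main} to all the shapes that
will occur.

\begin{claim}\label{clm:shapes}
Put $a=0.7666$ and $c=0.5166$. Uniformly over positive integers
$u,v\le n^a$ with $uv\le n^{a+c}$, we have
$R(\langle u,v,n\rangle)=O(n^{1.7801})$.
\end{claim}
\begin{proof}
There is $s\in[0,1]$ with $u\le n^{sa+(1-s)c}$ and
$v\le n^{sc+(1-s)a}$. Indeed, take $s=0$ if $u\le n^c$, and otherwise
choose $s$ to make the first inequality an equality. Put
$n_1=\lceil n^s\rceil$ and $n_2=\lceil n^{1-s}\rceil$. Then
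\[
 R(\langle u,v,n\rangle)\le
 R(\langle\lceil n_1^a\rceil,\lceil n_1^c\rceil,n_1\rangle)\cdot
 R(\langle\lceil n_2^c\rceil,\lceil n_2^a\rceil,n_2\rangle)
 =O\bigl((n_1n_2)^{1.7801}\bigr)
\]
by~\eqref{eq:rect-main}, and $n_1n_2\le4n$.
\end{proof}

\section{Constructing the packing}\label{sec:construction}

Fix integers $K,k,p\ge1$ and a set
$\mathcal N\subseteq\{\nu\in\N^K:|\nu|=k\}$. In this section the first
input of $T$ has coordinates $x_{\alpha,\nu}$, with $1\le\alpha\le p$
and $\nu\in\mathcal N$, so that
\begin{equation}\label{eq:T}
 T(x,y)=\sum_{\alpha,\nu}x_{\alpha,\nu}\,T_{\alpha,\nu}\,y,
 \qquad T_{\alpha,\nu}\in\F^{n\times n},\quad y\in\F^n.
\end{equation}
The same formula defines $T(X,Y)$ for vectors $X,Y$ with entries in
$\F[\xi]$. We first rewrite $T(X,Y)$, then compute it from truncated
products, and finally pass to independent instances.

\subsection{The derivative gadget}

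\begin{lemma}[Integration by parts]\label{lem:parts}
For $\beta,\lambda\in\N^K$, define
\[
 A_\alpha=\sum_{\nu\in\mathcal N}T_{\alpha,\nu}\,\xi^\nu,
 \qquad
 H_{\alpha,\beta,\lambda}=
 \sum_{\substack{\mu\in\N^K\\ \beta+\lambda+\mu\in\mathcal N}}
 (-1)^{|\beta|+|\mu|}\,\partial^\mu X_{\alpha,\beta+\lambda+\mu}.
\]
Then
\begin{equation}\label{eq:parts}
 T(X,Y)=\sum_{\alpha=1}^p\ \sum_{|\beta|+|\lambda|\le k}
 \partial^\lambda\bigl(H_{\alpha,\beta,\lambda}\,A_\alpha\,\partial^\beta Y\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\alpha$ and $\nu$. With new variables $t=(t_1,\ldots,t_K)$, put
\[
 G(\xi,t)=X_{\alpha,\nu}(\xi-t)\,A_\alpha(\xi)\,Y(\xi-t)
 =\sum_{\beta,\mu}(-1)^{|\beta|+|\mu|}
  (\partial^\mu X_{\alpha,\nu})\,A_\alpha\,(\partial^\beta Y)\,t^{\beta+\mu}.
\]
We compute the coefficient of $t^\nu$ in $G(\xi+t,t)$ from each
expression. The first gives
$G(\xi+t,t)=X_{\alpha,\nu}(\xi)A_\alpha(\xi+t)Y(\xi)$. Since $A_\alpha$
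is homogeneous of degree $k=|\nu|$, we have
$\partial^\nu A_\alpha=T_{\alpha,\nu}$, so the coefficient is
$X_{\alpha,\nu}T_{\alpha,\nu}Y$. Comparing with the second expression,
\[
 X_{\alpha,\nu}T_{\alpha,\nu}Y
 =\sum_{\beta+\lambda+\mu=\nu}(-1)^{|\beta|+|\mu|}\,
 \partial^\lambda\bigl((\partial^\mu X_{\alpha,\nu})\,A_\alpha\,\partial^\beta Y\bigr).
\]
Now sum over $\alpha$ and $\nu$, and collect the terms with the same
$(\alpha,\beta,\lambda)$.
\end{proof}

\subsection{Choosing the order of evaluation}

For $D\ge2$, enlarge the box $\{0,\ldots,D-1\}^K$ to the down-closed
set
\begin{equation}\label{eq:omega}
 \Omega=\Bigl\{e\in\N^K:\ \sum_{i=1}^K\max\{e_i-(D-1),\,0\}\le k\Bigr\}.
\end{equation}
It contains $e+\lambda$ whenever $e$ lies in the box and
$|\lambda|\le k$.

\begin{lemma}[Two orders]\label{lem:orders}
Consider the bilinear map that takes $X,Y$ with exponents in
$\{0,\ldots,D-1\}^K$ and returns the coefficients of $T(X,Y)$ in that
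box. It has a packing with one source for each pair $i,j\ge0$ with
$i+j\le k$, namely
\[
 \Trunc_\Omega[N_j,\,pN_i,\,n]\quad\text{if }i\le j,
 \qquad\qquad
 \Trunc_\Omega[pN_j,\,N_i,\,n]\quad\text{if }i>j.
\]
\end{lemma}
\begin{proof}
Fix $i,j$. We compute the part of~\eqref{eq:parts} with $|\beta|=i$ and
$|\lambda|=j$, and the decoder adds these parts. Below, vectors in
$\F[\xi]^n$ are stored as the rows of a matrix with $n$ columns.

\paragraph{The case $i\le j$.}
The right encoder forms the $pN_i$ vectors
$U_{\alpha,\beta}=A_\alpha\,\partial^\beta Y$. They are linear in $Y$,
because $A_\alpha$ is fixed. The left encoder forms the matrix with
entry $H_{\alpha,\beta,\lambda}$ in row $\lambda$ and column
$(\alpha,\beta)$, which is linear in $X$. The source returns the
coefficients in $\Omega$ of
\[
 V_\lambda=\sum_{\alpha,\beta}H_{\alpha,\beta,\lambda}\,U_{\alpha,\beta}.
\]
The required part is $\sum_\lambda\partial^\lambda V_\lambda$.
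By~\eqref{eq:hasse}, its coefficients in the box are fixed linear
combinations of the returned coefficients.

\paragraph{The case $i>j$.}
The right encoder forms the $N_i$ vectors $\partial^\beta Y$. The left
encoder places $H_{\alpha,\beta,\lambda}$ in row $(\alpha,\lambda)$ and
column $\beta$. The source returns the coefficients in $\Omega$ of
\[
 V_{\alpha,\lambda}=\sum_\beta H_{\alpha,\beta,\lambda}\,\partial^\beta Y .
\]
Each $H_{\alpha,\beta,\lambda}$ is a scalar polynomial and commutes
with $A_\alpha$. The required part is therefore
$\sum_{\alpha,\lambda}\partial^\lambda(A_\alpha V_{\alpha,\lambda})$.
Since $\Omega$ is down-closed, the coefficients of
$A_\alpha V_{\alpha,\lambda}$ in $\Omega$ are a fixed linear function
of those of $V_{\alpha,\lambda}$. Equation~\eqref{eq:hasse} again gives
the coefficients in the box.
\end{proof}

\subsection{From polynomials to independent instances}

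Let $(a_j,b_j,c_j)_{j=1}^m$ be a $(D,K)$-sum-free family. Given inputs
$(x^{(j)},y^{(j)})_{j=1}^m$, put
\begin{equation}\label{eq:encode}
 X=\sum_jx^{(j)}\xi^{a_j},\qquad Y=\sum_jy^{(j)}\xi^{b_j}.
\end{equation}
Bilinearity and Definition~\ref{def:sumfree} give
\begin{equation}\label{eq:decode}
 [\xi^{(D-1)\one-c_j}]\,T(X,Y)=T(x^{(j)},y^{(j)}),\qquad 1\le j\le m.
\end{equation}

\begin{theorem}[Packing an arbitrary map]\label{thm:packing}
Let $T$ have the form~\eqref{eq:T}, let $\Omega$ be as
in~\eqref{eq:omega}, and put $\Delta=(D-1)K+k$. If there is a
$(D,K)$-sum-free family of size $m$, then
\[
 R(T^{\oplus m})\le(k+1)^2(2\Delta+2)^3\,|\Omega|
 \max_{\substack{0\le i\le j\\ i+j\le k}}R(\langle pN_i,\,N_j,\,n\rangle).
\]
\end{theorem}
\begin{proof}
All exponents in~\eqref{eq:encode} and~\eqref{eq:decode} lie in the
box. Hence $T^{\oplus m}$ has a packing using the sources of
Lemma~\ref{lem:orders}, of which there are at most $(k+1)^2$. Every
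$e\in\Omega$ has $|e|\le\Delta$. Apply Lemma~\ref{lem:evaluation} to
each source, and use the symmetry of $R(\langle\cdot,\cdot,\cdot\rangle)$
when $i>j$.
\end{proof}

\section{The amortized bounds}\label{sec:bounds}

\subsection{The exponent $15/8$}

We prove a slightly smaller exponent for one batch size. The slack will
pay for the additions in Section~\ref{sec:operations}.

\begin{lemma}[One batch]\label{lem:batch}
For every $n$ there is an integer $1\le m_0=O(n^{7.5})$ such that every
bilinear map $T\colon\F^n\times\F^n\to\F^n$ satisfies
$R(T^{\oplus m_0})=O(m_0\,n^{1.8748})$.
\end{lemma}
\begin{proof}
Padding with zeros changes $n$ by a factor of at most $256$, so assume
$n=2^{8\ell}$ with $\ell\ge1$. Choose
\[
 K=k=3\ell,\qquad p=n^{1/4},\qquad D=2^{20},
\]
and let $\mathcal N$ contain all exponents of degree $K$. Thus
$2^K=n^{3/8}$, and
\[
 |\mathcal N|=N_K=\frac12\binom{2K}{K}\ge\frac{4^K}{4K+2}
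 =\frac{n^{3/4}}{4K+2}.
\]
Split the coordinates of $x$ into $4K+2$ groups of size at most $pN_K$.
This writes $T$ as a sum of $4K+2$ maps of the form~\eqref{eq:T}, with
zero matrices for unused labels. We apply Theorem~\ref{thm:packing} to
each of them, with a largest $(D,K)$-sum-free family. Its size $m_0$ is
at most $D^K=n^{7.5}$.

\paragraph{The matrix products.}
From $\sum_iN_i3^{-i}=(3/2)^K$ we get $N_i\le3^i(3/2)^K$. If $i\le j$
and $i+j\le K$, it follows that
\[
 N_i\le(3\sqrt3/2)^K,\qquad N_iN_j\le(3\sqrt3/2)^{2K},\qquad
 N_j\le N_K\le4^K=n^{3/4}.
\]
Since $\frac38\log_2(3\sqrt3/2)=0.51654\ldots<0.5166$, the numbers
$u=pN_i$ and $v=N_j$ satisfy $u,v\le n^{0.7666}$ and
$uv\le n^{0.7666+0.5166}$. By Claim~\ref{clm:shapes}, the maximum in
Theorem~\ref{thm:packing} is $O(n^{1.7801})$.

\paragraph{The number of products per instance.}
Put $s=1-2^{-10}$, and give $e\in\N^K$ the weight
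$\prod_is^{\max\{e_i-(D-1),0\}}$. Each element of $\Omega$ has weight
at least $s^K$, so
\[
 |\Omega|\le s^{-K}\Bigl(D+\frac{s}{1-s}\Bigr)^K
 \le\Bigl(\frac{1025}{1023}\,D\Bigr)^K\le(1.002\,D)^K.
\]
Theorem~\ref{thm:sumfree} gives $m_0\ge(0.8414\,D)^K2^{-o(K)}$. Now
$1.002/0.8414<1.191$ and $\frac38\log_21.191<0.0946$, so
$|\Omega|/m_0=O(n^{0.0946})$.

The remaining factors are polynomial in $K=O(\log n)$. The rank per
instance is therefore $n^{1.7801+0.0946}(\log n)^{O(1)}=O(n^{1.8748})$.
\end{proof}

\subsection{Counting all operations}\label{sec:operations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $m\ge n^8$, split the instances into $\lceil m/m_0\rceil=O(m/m_0)$
batches and apply Lemma~\ref{lem:batch}. This proves the rank bound.

For the circuit bound, take a bilinear algorithm for one batch with $r$
multiplications, where $nm_0\le r=O(m_0n^{1.8748})=O(n^{10})$. It
applies two fixed matrices to the inputs, multiplies the results
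entrywise, and applies a third fixed matrix. Each matrix has at most
$r$ rows and $r$ columns. Put $h=10^5$ and process $r^h$ batches
together. Each of the three linear steps becomes one product
$\langle r,r,r^h\rangle$. By~\eqref{eq:rect-long}, the total number of
operations per instance is
\[
 O\bigl(r^{1+1/h}/m_0\bigr)=O(n^{1.8748+0.0001})=O(n^{15/8}).
\]
This uses $m_0r^h=n^{O(1)}$ instances. Any larger number can be split
into groups of this size, at the cost of a factor two.
\end{proof}

\subsection{Consequences for additivity}

\begin{proof}[Proof of Corollary~\ref{cor:direct-sum}]
A decomposition of rank $r$ is described by $3nr$ field elements. If
$\F$ is infinite and $r<n^2/3$, the Zariski closure of the maps of rank
at most $r$ has dimension less than $n^3$. Maps outside this closure
have rank greater than $r$, and over an algebraically closed field they
have border rank greater than $r$. If $\F$ is finite, at most
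$|\F|^{n^3-3n}$ maps have rank at most $n^2/3-1$. The first item now
follows from Theorem~\ref{thm:main}, since border rank is at most rank.

For the second item, write $f(x)=x^{\mathsf T}T(x,x)$ with $T$
bilinear. A rank decomposition of $T^{\oplus m}$ expresses
$\sum_jf(x^{(j)})$ as a sum of $O(mn^{15/8})$ products of three linear
forms, and each such product is a sum of four cubes. Counting
dimensions shows that a general cubic needs at least
$\binom{n+2}{3}/n\ge n^2/6$ cubes.

For the third item, take $T$ as in the first, and put
$J=\lceil8\log_2n\rceil$ and $S_j=T^{\oplus2^j}$. Then
\[
 \prod_{j=0}^{J-1}\frac{R(S_j\oplus S_j)}{R(S_j)}
 =\frac{R(S_J)}{R(T)}=O(2^Jn^{-1/8}).
\]
Some factor is at most $2^{63/64+o(1)}$, which is less than $1.98$ for
large $n$.
\end{proof}

\subsection{Maps with one short input}

When $n$ is a large power of $N$, a scalar matrix that depends only on
$X$ is applied to so many columns that its structure no longer matters.
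Its cost is determined by its size. We can then dispense with
Lemma~\ref{lem:evaluation} and pay only for the exponents that actually
occur. The following count shows that there are not many more of these
than there are instances.

\begin{claim}\label{clm:count}
Let $s\in(0,1)$ attain the minimum defining $\theta_D$. For $t\ge0$, at
most $s^t\theta_D^K$ vectors $e\in\{0,\ldots,D-1\}^K$ satisfy
$|e|\le(D-1)K/3-t$.
\end{claim}
\begin{proof}
Each such vector has $1\le s^{|e|-(D-1)K/3+t}$. Sum the right-hand side
over the whole box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
For bounded $N$ the bound $R(T)\le Nn$ suffices, so let $N\to\infty$.
Write $\mathsf H$ for the binary entropy function. Since
$\mathsf H(\kappa/2)/\mathsf H(\kappa)\to1/2$ as $\kappa\to0$, and
$\theta_{D+9}/\theta_D\to1$ by Theorem~\ref{thm:sumfree}, we can fix
$\kappa\in(0,1/2)$ and then $D$ so that
\begin{equation}\label{eq:short-parameters}
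 \mathsf H(\kappa/2)\le(\tfrac12+\tfrac\gamma4)\,\mathsf H(\kappa),
 \qquad
 \log_2(\theta_{D+9}/\theta_D)\le\tfrac\gamma4\,\mathsf H(\kappa).
\end{equation}
Let $K$ be the least multiple of $3$ with
$\binom K{\lfloor\kappa K\rfloor}\ge N$, and put
$k=\lfloor\kappa K\rfloor$. Then $2^{K\mathsf H(\kappa)}=N^{1+o(1)}$.
Let $\mathcal N$ consist of $N$ vectors in $\{0,1\}^K$ of weight $k$.
Write $T$ in the form~\eqref{eq:T} with $p=1$, and drop the index
$\alpha$. In Lemma~\ref{lem:parts}, $H_{\beta,\lambda}$ vanishes unless
$\beta,\lambda\in\{0,1\}^K$. Let $L\le2^{K\mathsf H(\kappa/2)}$ be the
number of vectors in $\{0,1\}^K$ of weight at most $k/2$.

Take a family from Theorem~\ref{thm:sumfree}, and delete each triple in
which some vector has weight less than $(D-1)K/3-K/2$. By
Claim~\ref{clm:count}, at most $3s^{K/2}\theta_D^K$ triples are
deleted, so $m_0\ge\theta_D^{K-o(K)}$ remain. The three weights in a
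triple sum to $(D-1)K$. Hence the remaining triples satisfy
\[
 |b_j|,\ |c_j|\le(D+2)K/3 .
\]
Put
\[
 \Gamma=\{e\in\{0,\ldots,D+8\}^K:\ |e|\le(D+8)K/3\},
 \qquad Q=L\,|\Gamma|.
\]
Claim~\ref{clm:count} gives $|\Gamma|\le\theta_{D+9}^K$. Also
$m_0\le Q$, because the $b_j$ are distinct elements of $\Gamma$. Encode
the inputs by~\eqref{eq:encode}. We compute the
coefficients~\eqref{eq:decode} by splitting~\eqref{eq:parts} into two
parts.

\paragraph{The terms with $|\beta|\le k/2$.}
The right encoder forms $U_\beta=A\,\partial^\beta Y$. Every exponent
of $U_\beta$ has the form $b_j-\beta+\nu$ with $\beta\le b_j$ and
$\nu\in\mathcal N$, and so lies in $\Gamma$. The $U_\beta$ are thus
described by $Q$ coefficient vectors in $\F^n$. Each of the $m_0$
required coefficients of
$\sum_{\beta,\lambda}\partial^\lambda(H_{\beta,\lambda}U_\beta)$ is a
combination of these vectors, with scalar weights that are linear forms
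in $X$. This part needs one source $\langle m_0,Q,n\rangle$.

\paragraph{The terms with $|\beta|>k/2$.}
Here $|\lambda|<k/2$. This part equals
$\sum_\lambda\partial^\lambda(AV_\lambda)$, where
$V_\lambda=\sum_{|\beta|>k/2}H_{\beta,\lambda}\,\partial^\beta Y$. Its
required coefficients are fixed linear functions of the coefficients of
the $V_\lambda$ at exponents
\[
 e=(D-1)\one-c_j+\lambda-\nu,\qquad\nu\in\mathcal N.
\]
For such $e$, the vector $D\one-e=c_j+(\one-\lambda)+\nu$ has entries
in $\{0,\ldots,D+1\}$ and weight at most $(D+2)K/3+2K$. It therefore
lies in $\Gamma$, so at most $Q$ coefficient vectors are needed. Each
is a combination of $y^{(1)},\ldots,y^{(m_0)}$ whose scalar weights are
linear forms in $X$. This part needs one source
$\langle Q,m_0,n\rangle$.

\paragraph{The total cost.}
We have shown $R(T^{\oplus m_0})\le2R(\langle Q,Q,n\rangle)$.
By~\eqref{eq:short-parameters},
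\[
 Q/m_0\le2^{K\mathsf H(\kappa/2)+o(K)}(\theta_{D+9}/\theta_D)^K
 \le N^{1/2+\gamma/2+o(1)}.
\]
Moreover, $Q\le N^{C_1}$ for a constant $C_1$ that depends only on
$\gamma$. Fix an integer $h\ge4C_1/\gamma$ and put $C=C_1h$. If
$n\ge N^C\ge Q^h$, splitting the columns into groups of $Q^h$ and
applying~\eqref{eq:rect-long} gives
\[
 R(\langle Q,Q,n\rangle)=O(nQ^{1+1/h})=O(nQN^{\gamma/4}).
\]
Thus $R(T^{\oplus m_0})=O(m_0N^{1/2+\gamma}n)$. Since $m\ge N^C\ge m_0$,
splitting into batches finishes the proof.
\end{proof}

\begin{remark}[How far amortization can go]
We prove no lower bound on amortized rank, and we do not claim that
$15/8$ or $1/2$ is optimal. The exponent $15/8$ includes about $0.095$
for the difference between the cost of a truncated product and the
number of instances it carries. It would be interesting to know whether
every $n\times n\times n$ tensor has amortized rank at most
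$n^{3/2+o(1)}$, which is Strassen's bound for asymptotic rank with
$\omega\le9/4$. Our packing also requires all instances to use the same
map. We leave open whether a direct sum of independent typical maps
admits a polynomial saving.
\end{remark}

\paragraph{AI Use Statement.}
This paper was produced by an AI system. Its proofs have not been
checked in a proof assistant.

\appendix
\section{Standard results}\label{app:standard}

\begin{proof}[Proof of Lemma~\ref{lem:evaluation}]
A bilinear algorithm for scalar coefficients remains valid for matrix
coefficients, with each multiplication replaced by a product
$\langle p,q,r\rangle$. So assume $p=q=r=1$. Let $P$ be the product of
the two inputs. Its total degree is at most $2\Delta$.

Suppose first that $|\F|\ge2\Delta+2$, and fix distinct
$\tau_0,\ldots,\tau_{2\Delta}\in\F$. For a parameter $\varepsilon$,
expand $P$ in the Newton basis:
\[
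 P=\sum_{|e|\le2\Delta}P_e(\varepsilon)\,B_e,
 \qquad
 B_e=\prod_{i=1}^K\ \prod_{0\le j<e_i}(\xi_i-\varepsilon\tau_j).
\]
Each $B_e$ is homogeneous of degree $|e|$ in $(\xi,\varepsilon)$ and
equals $\xi^e$ at $\varepsilon=0$. Hence $P_e(\varepsilon)$ is a
polynomial of degree at most $2\Delta$, with $P_e(0)=[\xi^e]P$.

Fix a nonzero value of $\varepsilon$. For each $f\in\Omega$, one
multiplication gives the value of $P$ at
$(\varepsilon\tau_{f_1},\ldots,\varepsilon\tau_{f_K})$. At this point
$B_e$ vanishes unless $e\le f$, and $B_f$ does not vanish. Since
$\Omega$ is down-closed, these $|\Omega|$ values determine
$(P_e(\varepsilon))_{e\in\Omega}$ through a fixed invertible triangular
system. Repeat this for $2\Delta+1$ distinct nonzero values of
$\varepsilon$, and interpolate at $\varepsilon=0$. The total is
$(2\Delta+1)|\Omega|$ multiplications.

If $\F$ is smaller, run this algorithm over an extension of degree
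$d=\lceil\log_2(2\Delta+2)\rceil\le2\Delta+2$. A multiplication in the
extension takes at most $d^2$ multiplications in $\F$, and all other
steps are $\F$-linear.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{al26}
J.~Alman and B.~Li.
Asymptotic rank speedup theorems, revisited.
arXiv:2605.21738, 2026.

\bibitem{hyperclique}
J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams.
Finding hypercliques faster than brute force.
arXiv:2611.05082, 2026.

\bibitem{abz}
A.~Amanov, M.~van den Berg, and J.~Zuiddam.
Multiplying matrices via polynomials: exposition and barriers.
arXiv:2610.30054, 2026.

\bibitem{bik05}
A.~Beimel, Y.~Ishai, and E.~Kushilevitz.
General constructions for information-theoretic private information retrieval.
\emph{J. Comput. Syst. Sci.} 71, 2005.

\bibitem{bini80}
D.~Bini.
Relations between exact and approximate bilinear algorithms. Applications.
\emph{Calcolo} 17, 1980.

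\bibitem{bccgnsu17}
J.~Blasiak, T.~Church, H.~Cohn, J.~A. Grochow, E.~Naslund, W.~F. Sawin, and C.~Umans.
On cap sets and the group-theoretic approach to matrix multiplication.
\emph{Discrete Analysis} 2017:3.

\bibitem{bpr20}
J.~Buczy\'nski, E.~Postinghel, and F.~Rupniewski.
On Strassen's rank additivity for small three-way tensors.
\emph{SIAM J. Matrix Anal. Appl.} 41, 2020.

\bibitem{bcs97}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi.
\emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{ccc15}
E.~Carlini, M.~V. Catalisano, and L.~Chiantini.
Progress on the symmetric Strassen conjecture.
\emph{J. Pure Appl. Algebra} 219, 2015.

\bibitem{coppersmith82}
D.~Coppersmith.
Rapid multiplication of rectangular matrices.
\emph{SIAM J. Comput.} 11, 1982.

\bibitem{hp98}
X.~Huang and V.~Y. Pan.
Fast rectangular matrix multiplication and applications.
\emph{J. Complexity} 14, 1998.

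\bibitem{jt86}
J.~Ja'Ja' and J.~Takche.
On the validity of the direct sum conjecture.
\emph{SIAM J. Comput.} 15, 1986.

\bibitem{kss18}
R.~Kleinberg, W.~Sawin, and D.~E. Speyer.
The growth rate of tri-colored sum-free sets.
\emph{Discrete Analysis} 2018:12.

\bibitem{lr83}
G.~Lotti and F.~Romani.
On the asymptotic complexity of rectangular matrix multiplication.
\emph{Theoret. Comput. Sci.} 23, 1983.

\bibitem{ls19}
L.~M. Lov\'asz and L.~Sauermann.
A lower bound for the $k$-multicolored sum-free problem in $\mathbb Z_m^n$.
\emph{Proc. London Math. Soc.} 119, 2019.

\bibitem{norin19}
S.~Norin.
A distribution on triples with maximum entropy marginal.
\emph{Forum Math. Sigma} 7, 2019.

\bibitem{openai}
OpenAI.
An upper bound of $9/4$ for the matrix multiplication exponent.
Preprint, October 2026.

\bibitem{pass}
R.~Pass.
Matrix multiplication from polynomial packings: a constructive proof of $\omega\le9/4$.
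arXiv:2610.28627, 2026.

\bibitem{pebody18}
L.~Pebody.
Proof of a conjecture of Kleinberg--Sawin--Speyer.
\emph{Discrete Analysis} 2018:13.

\bibitem{schonhage81}
A.~Sch\"onhage.
Partial and total matrix multiplication.
\emph{SIAM J. Comput.} 10, 1981.

\bibitem{schost05}
\'E.~Schost.
Multivariate power series multiplication.
In \emph{Proc. ISSAC}, 2005.

\bibitem{shitov19}
Y.~Shitov.
Counterexamples to Strassen's direct sum conjecture.
\emph{Acta Math.} 222, 2019.

\bibitem{strassen73}
V.~Strassen.
Vermeidung von Divisionen.
\emph{J. Reine Angew. Math.} 264, 1973.

\bibitem{strassen88}
V.~Strassen.
The asymptotic spectrum of tensors.
\emph{J. Reine Angew. Math.} 384, 1988.

\bibitem{strassen91}
V.~Strassen.
Degeneration and complexity of bilinear maps: some asymptotic spectra.
\emph{J. Reine Angew. Math.} 413, 1991.

\bibitem{uhlig74}
D.~Uhlig.
On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements.
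\emph{Math. Notes} 15, 1974.

\bibitem{uznanski}
P.~Uzna\'nski.
Rectangular matrix multiplication from polynomial products.
arXiv:2610.10494, 2026.

\bibitem{wy07}
D.~Woodruff and S.~Yekhanin.
A geometric approach to information-theoretic private information retrieval.
\emph{SIAM J. Comput.} 37, 2007.

\end{thebibliography}
\end{document}
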